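# Trace Norm Regularization with Many Tasks: Exact Asymptotics, Absence of Outliers, and Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study trace norm regularized least squares when all tasks share one isotropic Gaussian design, the noise is Gaussian, and the numbers of samples, features and tasks grow in proportion to the rank of the true coefficient matrix. The nonzero singular values of this matrix are assumed to follow a Lipschitz profile. For a fixed regularization parameter, we show that the solution converges to the unique solution of a convex problem in free probability, and that the convergence holds for operator norms as well as traces. Thus the error has an exact, though generally not closed-form, limit in both the normalized Frobenius norm and the operator norm, and no singular value strays from the limiting spectrum. With nonzero noise the normalized rank converges. Under a spectral gap condition the rank is exactly an integer combination of the dimensions. The main tool is a general inequality: a Lipschitz, orthogonally equivariant function of Gaussian matrices that is small in normalized Frobenius norm is small in operator norm. It extends the strong convergence of real Gaussian matrices from polynomials to Lipschitz maps.

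**Key words.** Multi-task learning, trace norm regularization, proportional asymptotics, strong convergence, free probability, rank recovery, proximal gradient method.

## 1 Introduction

In multi-task learning with shared inputs, one fits $m$ linear predictors to a design $A\in\mathbb R^{p\times n}$ and responses $B\in\mathbb R^{p\times m}$ by solving

$$\min_{W\in\mathbb R^{n\times m}}\ f(W):=\frac12\|AW-B\|_F^2+\mu\|W\|_*, \tag{1}$$

where $\mu>0$ and $\|\cdot\|_*$ is the trace norm. Pong, Tseng, Ji and Ye [24] reduced (1) to the case where $A$ has full column rank $r$ and developed primal and dual methods for it. With $M=A^{\mathsf T}A$ and $E=M^{-1}A^{\mathsf T}B$ formed from the reduced data, they solved (1) in closed form when

$$(EE^{\mathsf T})^{1/2}\succ\mu M^{-1}, \tag{2}$$

and they reported that random data seem to satisfy (2) when $r\le m$. Condition (2) describes the case where the penalty does not lower the rank at all. Our motivation is to describe the solution on random data for every $\mu$. What are its singular values, its error and its rank?

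Rank consistency in fixed dimension is studied in [4], and error bounds in high dimension, up to constant or logarithmic factors, are given in [10, 22]. Exact limits are known for $A=I$ [14], for unstructured Gaussian measurements of $W$ [8], and for other multi-task formulations with a fixed number of tasks [1, 20]. These analyses do not cover (1) when $m$, $n$, $p$ and the rank are all comparable. The operator $W\mapsto AW$ then applies the same random matrix to a growing number of columns, and the penalty couples all of them.

There is a second difficulty. Convexity controls the solution in Frobenius norm, and the normalized Frobenius norm does not see a single singular value. Yet one singular value can determine the operator-norm error or change the rank. The strong convergence theorems of Haagerup and Thorbjørnsen [18] and Schultz [25] exclude such outliers for polynomials in Gaussian matrices; see also [6, 12]. They extend to functions that can be approximated by polynomials in operator norm, and Guionnet and Shlyakhtenko [15] treat certain matrix models in this way. Ordinary convexity supplies approximations in Frobenius norm only. Functions with such approximations were studied by Jekel [21], who obtains limits of their traces and bounds on their operator norms.

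In this paper we show that no operator-norm approximation is needed. We first show that the solution of (1) is a Lipschitz function of bounded data, with a constant that depends on neither the dimensions nor $\lambda_{\min}(M)$; see Section 2. We then prove that Lipschitz continuity and orthogonal symmetry alone exclude outliers; see Section 3. That result concerns arbitrary maps, and its proof uses no earlier strong convergence theorem. For Gaussian data with proportional dimensions and a Lipschitz signal profile, we deduce the limit of the solution, including all operator norms; see Section 4. The ill-conditioned case $p=n$ is included. In Section 5 we find the limit of the normalized rank when noise is present, show that the rank is an integer combination of the dimensions under a gap condition, and compute the threshold in $\mu$ for (2) when $A$ and $B$ are independent. To our knowledge, the general inequality and the limit theorem for (1) are both new.

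In our notation, $\|X\|$ is the operator norm, $s_i(X)$ is the $i$th largest singular value, $|X|=(X^{\mathsf T}X)^{1/2}$, and $S_+$ is the positive part of a symmetric $S$. Lipschitz constants always refer to Frobenius norms. The letter $c$ denotes positive constants, independent of the dimensions, that may change from line to line. We use two standard facts. A $\lambda$-Lipschitz real function acts on symmetric matrices as a $\lambda$-Lipschitz map, and by [3],

$$\big\||X|-|X'|\big\|_F\le\sqrt2\,\|X-X'\|_F. \tag{3}$$

## 2 Stability of the solution without strong convexity

In this section the data are deterministic and satisfy $\|A\|,\|B\|\le R$. Nothing is assumed about the rank of $A$. Let

$$K:=\frac{R^2}{4\mu},\qquad \kappa:=\frac{2K}{\mu}+\frac{4R^2(1+K)^2}{\mu^2}.$$

**Proposition 1.** *Problem (1) has a unique solution $W_\mu$, and $\|W_\mu\|\le K$. Moreover,*

$$\|W-W_\mu\|_F^2\le\kappa\,(f(W)-f(W_\mu))\qquad\text{whenever }\|W\|\le K. \tag{4}$$

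*If $W'_\mu$ is the solution for data $A',B'$ with $\|A'\|,\|B'\|\le R$, then*

$$\|W_\mu-W_\mu'\|_F\le\kappa R(1+K)\,(\|A-A'\|_F+\|B-B'\|_F). \tag{5}$$

*Proof.* A solution $W_\mu$ exists by coercivity. By optimality, the matrix

$$U:=A^{\mathsf T}(B-AW_\mu)/\mu \tag{6}$$

satisfies $\|U\|\le1$ and $\langle U,W_\mu\rangle=\|W_\mu\|_*$. For any $W$, put $\Delta=W-W_\mu$ and $\delta(W)=\|W\|_*-\langle U,W\rangle$. Then

$$f(W)-f(W_\mu)=\tfrac12\|A\Delta\|_F^2+\mu\,\delta(W). \tag{7}$$

Let $W=V|W|$ be a polar decomposition. Expanding the square gives $\|(V-U)|W|^{1/2}\|_F^2\le2\delta(W)$, so

$$\big\|W-U|W|\big\|_F^2\le2\|W\|\,\delta(W). \tag{8}$$

In particular, $W_\mu=U|W_\mu|$. If $x,y$ are unit left and right singular vectors of $W_\mu$ for a singular value $s>0$, then $Uy=x$. Hence

$$\mu=\langle Ax,By\rangle-s\|Ax\|^2\le R^2/(4s),$$

which shows that $\|W_\mu\|\le K$.

Next, $\Delta=(W-U|W|)+U(|W|-|W_\mu|)$. Take the inner product with $\Delta$ and use (6), (3) and $\|B-AW_\mu\|\le R(1+K)$. This yields

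$$\|\Delta\|_F\le\big\|W-U|W|\big\|_F+\frac{\sqrt2R(1+K)}{\mu}\|A\Delta\|_F.$$

Now (7), (8) and the Cauchy–Schwarz inequality give (4). Since every solution has norm at most $K$, the solution is unique.

Finally, let $\Delta=W'_\mu-W_\mu$ and add the inequalities (4) for the two problems. The penalties cancel, and

$$\frac2\kappa\|\Delta\|_F^2\le\Big\langle(A^{\mathsf T}A-A'^{\mathsf T}A')\frac{W_\mu+W'_\mu}2-(A^{\mathsf T}B-A'^{\mathsf T}B'),\ \Delta\Big\rangle.$$

This implies (5). □

We will approximate $W_\mu$ by the proximal gradient method, applied to (1) with the redundant constraint $\|W\|\le K$.

**Capped proximal gradient (CPG) method:**

**0.** Set $W^{(0)}=0$ and $j=0$.

**1.** Compute an SVD of $W^{(j)}-R^{-2}A^{\mathsf T}(AW^{(j)}-B)$. Obtain $W^{(j+1)}$ by replacing each singular value $s$ with $\min\{K,\max\{s-\mu/R^2,0\}\}$. Increase $j$ by one and repeat.

The basic inequality for a proximal gradient step [7, Lemma 2.3] reads

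$$f(W^{(j+1)})-f(W_\mu)\le\frac{R^2}2\left(\|W^{(j)}-W_\mu\|_F^2-\|W^{(j+1)}-W_\mu\|_F^2\right).$$

Together with (4), it gives

$$\|W^{(j)}-W_\mu\|_F\le\varrho_0^{\,j}\|W_\mu\|_F,\qquad \varrho_0:=\big(1+2/(\kappa R^2)\big)^{-1/2}. \tag{9}$$

Each step is nonexpansive in $W^{(j)}$, and $\|W^{(j)}\|\le K$. By induction, $W^{(j)}$ is a $cj$-Lipschitz function of $(A,B)$.

## 3 From the Frobenius norm to the operator norm

Partition $\{1,\dots,N\}$, $N\ge2$, into blocks $I_i$ of sizes $N_i\ge N_0\ge 1$. Let $\Pi_i$ be the coordinate projection onto $I_i$, and let $\mathcal O$ be the group of orthogonal matrices that commute with every $\Pi_i$. A map $F:(\mathbb R^{N\times N})^\ell\to\mathbb R^{N\times N}$ is *equivariant* if

$$F(OG_1O^{\mathsf T},\dots,OG_\ell O^{\mathsf T})=OF(G_1,\dots,G_\ell)O^{\mathsf T}\qquad\forall O\in\mathcal O.$$

Throughout, $G=(G_1,\dots,G_\ell)$ has independent $\mathcal N(0,1/N)$ entries.

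**Theorem 1.** *Let $F$ be equivariant and $L$-Lipschitz, and suppose that $\mathbb E\|F(G)\|_F^2\le\epsilon^2L^2N_0$. Then, for an absolute constant $c$,*

$$\mathbb E\|F(G)\|\le cL\left(\epsilon+\epsilon^{1/4}+N_0^{-1/6}\log N\right).$$

Neither equivariance nor the Lipschitz bound can be dropped, even with one block. The map $G_1e_1e_1^{\mathsf T}$ is 1-Lipschitz, and the projection onto the top eigenvector of $G_1+G_1^{\mathsf T}$ is equivariant. Both have Frobenius and operator norms close to 1.

The idea of the proof is that the outlying part of $F$ would be a Lipschitz map of low rank. Such a map is close to a polynomial of low degree, whereas an equivariant polynomial of low degree cannot concentrate on a small subspace. The latter statement, Lemma 2, is a relative of Haagerup's inequality [16]. We derive it from a finite-$N$ form of the Cuntz relation for Fock space operators, whose large-$N$ form is familiar in physics [19]. The last step is De Giorgi's iteration over level sets [13].

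### 3.1 Operators that lower the degree

Put $g^j=\sqrt N\,G_j$ and $g^{\ell+j}=(g^j)^{\mathsf T}$ for $j\le\ell$. Let $\partial^j_{xa}$ denote differentiation in the standard Gaussian variable $g^j_{xa}$. As $j$ ranges over $1,\dots,2\ell$, each variable is listed twice.

For a matrix function $V$, let $|\nabla V|^2$ be the sum of the squared derivatives of all its entries, with each variable counted once. Write $\|V\|_2^2=\mathbb E\|V\|_F^2$ and $\|\nabla V\|_2^2=\mathbb E|\nabla V|^2$. Define

$$(D_{ij}V)_{xy}:=N_i^{-1/2}\sum_{a\in I_i}\partial^j_{xa}V_{ay},\qquad T(V):=\sum_i\frac{\mathbb E(\operatorname{tr}\Pi_iV)^2}{N_i}.$$

Each $D_{ij}$ lowers the degree of a polynomial. It also preserves equivariance. Indeed, $\sqrt{N_i}\,D_{ij}V=\sum_\beta E_\beta\Pi_i\,\partial_\beta V$ for any orthonormal basis $(E_\beta)$ of $\mathbb R^{N\times N}$, where $\partial_\beta$ differentiates in $g^j$ along $E_\beta$. At the conjugated point we may use the basis $(OE_\beta O^{\mathsf T})$.

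The following lemma shows that, on equivariant maps, these operators together nearly preserve the norm, apart from the block traces.

**Lemma 1.** *Let $V$ be equivariant and locally Lipschitz, with $V$ and $\nabla V$ of polynomial growth. Then*

$$\Big|\sum_{i,j}\|D_{ij}V\|_2^2+T(V)-\|V\|_2^2\Big|\le\frac2{N_0}\left(\|V\|_2^2+\|\nabla V\|_2^2\right).$$

*Proof.* Fix $a,b\in I_i$. Differentiate the equivariance relation along $O=\exp(t(e_ae_b^{\mathsf T}-e_be_a^{\mathsf T}))$ at $t=0$, and take the $(a,y)$ entry. Almost everywhere,

$$\sum_{j=1}^{2\ell}\sum_x\big(g^j_{xb}\partial^j_{xa}-g^j_{xa}\partial^j_{xb}\big)V_{ay}=V_{by}-\delta_{ab}V_{ay}-\delta_{by}V_{aa}+\delta_{ay}V_{ab}. \tag{10}$$

Multiply by $V_{by}$, sum over $a,b\in I_i$ and all $y$, and take expectations. The right-hand side becomes

$$(N_i-1)\|\Pi_iV\|_2^2-\mathbb E(\operatorname{tr}\Pi_iV)^2+\mathbb E\operatorname{tr}(\Pi_iV\Pi_iV).$$

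Its last term is at most $\|\Pi_iV\|_2^2$ in absolute value.

For two Gaussian coordinates $\xi,\eta$, integration by parts gives

$$\mathbb E\big[\phi\,(\xi\partial_\eta-\eta\partial_\xi)\psi\big]=\mathbb E\big[\partial_\xi\phi\,\partial_\eta\psi-\partial_\eta\phi\,\partial_\xi\psi\big].$$

The second derivatives cancel, so by mollification this also holds for entries of $V$. The left-hand side of (10) therefore becomes

$$N_i\sum_j\|D_{ij}V\|_2^2-\mathbb E\sum_{j,x,y}\ \sum_{a,b\in I_i}\partial^j_{xa}V_{by}\,\partial^j_{xb}V_{ay}.$$

By Cauchy–Schwarz, the second term is at most $2\|\nabla(\Pi_iV)\|_2^2$ in absolute value. Divide by $N_i$ and sum over $i$. □

We recall two consequences of the Hermite expansion. A polynomial $X$ of degree less than $d$ satisfies $\|\nabla X\|_2^2\le(d-1)\|X\|_2^2$. If $X$ is the orthogonal projection of $V$ onto such polynomials, then

$$\|V-X\|_2\le\|\nabla V\|_2/\sqrt d. \tag{11}$$

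This projection commutes with orthogonal changes of variables, so it preserves equivariance.

**Lemma 2.** *Let $X$ be an equivariant polynomial map of degree less than $d$, where $d^2\le N_0$. Let $Z$ be an equivariant Lipschitz map such that $\|Z\|\le1$, $\|Z\|_F\le\zeta$ and $|\nabla Z|\le\zeta$ almost everywhere. Then*

$$\|XZ\|_2\le\frac{9d(\sqrt d+\zeta)}{\sqrt{N_0}}\,\|X\|_2.$$

*Proof.* For a word $\omega$ in the operators $D_{ij}$, let $X_\omega$ be the result of applying $\omega$ to $X$. Put

$$a_t^2=\sum_{|\omega|=t}\|X_\omega Z\|_2^2,\qquad b_t^2=\sum_{|\omega|=t}\|X_\omega\|_2^2.$$

Then $a_0=\|XZ\|_2$ and $a_d=0$. Lemma 1 gives $b_{t+1}^2\le(1+2d/N_0)b_t^2$. Hence $b_t\le e\|X\|_2$ for $t\le d$.

Let $V=X_\omega Z$. The bounds on $Z$ give

$$T(V)\le\frac{\zeta^2}{N_0}\|X_\omega\|_2^2,\qquad \|V\|_2^2+\|\nabla V\|_2^2\le(\sqrt d+\zeta)^2\|X_\omega\|_2^2.$$

By Lemma 1,

$$\|V\|_2^2\le\sum_{i,j}\|D_{ij}V\|_2^2+\frac{3(\sqrt d+\zeta)^2}{N_0}\|X_\omega\|_2^2. \tag{12}$$

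The product rule gives $D_{ij}V=(D_{ij}X_\omega)Z+\Gamma_{ij}$, where

$$(\Gamma_{ij})_{xy}=N_i^{-1/2}\sum_{a\in I_i}\sum_b(X_\omega)_{ab}\,\partial^j_{xa}Z_{by}.$$

Cauchy–Schwarz in $(a,b)$ shows that $\sum_{i,j}\|\Gamma_{ij}\|_F^2\le2\zeta^2\|X_\omega\|_F^2/N_0$. Sum (12) over $|\omega|=t$, take square roots, and use the triangle inequality. We obtain

$$a_t\le a_{t+1}+\frac{(\sqrt2+\sqrt3)(\sqrt d+\zeta)}{\sqrt{N_0}}\,b_t.$$

Summing over $t<d$ proves the lemma, since $(\sqrt2+\sqrt3)e<9$. □

### 3.2 Iteration over level sets

Suppose $V$ takes positive semidefinite values and is $\lambda$-Lipschitz in $G$. Then, wherever $V$ is differentiable,

$$|\nabla V|^2\le\lambda^2\operatorname{rank}V. \tag{13}$$

To see this, note that for $x$ in the kernel of $V$ at the given point, the function $x^{\mathsf T}Vx$ attains its minimum there. Thus every directional derivative has zero compression to that kernel. The range of the derivative therefore has dimension at most $N\operatorname{rank}V$, while its norm in the variables $g$ is at most $\lambda/\sqrt N$.

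**Lemma 3.** *Let $S$ be a symmetric-valued, equivariant, 1-Lipschitz function of $G$, and let $u(t)=\|(S-tI)_+\|_2$. Suppose that $v\ge\max\{u(t),8/\sqrt N\}$ and*

$$h:=20\max\big\{(v/\sqrt{N_0})^{1/4},\,N_0^{-1/6}\big\}\le1.$$

*Then $u(t+2h)\le v/2$.*

*Proof.* Let $y=\|(S-tI)_+\|_F$ and $Y=(S-(t+2h)I)_+$. Then $\operatorname{rank}Y\le y^2/(4h^2)$, so $\|\nabla Y\|_2\le v/(2h)$ by (13). Take $d=\lceil16/h^2\rceil\le17/h^2$; then $d^2\le N_0$. Let $X$ be the projection of $Y$ onto polynomials of degree less than $d$. By (11),

$$\|Y-X\|_2\le v/8,\qquad\|X\|_2\le v.$$

Let $\phi$ equal 0 below $t+h$ and 1 above $t+2h$, and be linear in between. Then $Y\phi(S)=Y$ and $\operatorname{rank}\phi(S)\le y^2/h^2$. Hence $\|\phi(S)\|_F\le y/h$ and, by (13), $|\nabla\phi(S)|\le y/h^2$.

Let $\chi$ equal 1 below $2v$ and 0 above $3v$, and be linear in between. Put $Z=\chi(y)\phi(S)$. The function $y$ is invariant under $\mathcal O$ and $N^{-1/2}$-Lipschitz in $g$. Thus $Z$ is equivariant, $\|Z\|\le 1$, $\|Z\|_F\le3v/h$, and

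$$|\nabla Z|\le\frac{3v}{h^2}+\frac{3}{h\sqrt N}\le\frac{6v}{h^2}.$$

Lemma 2 with $\zeta=6v/h^2$ gives

$$\|XZ\|_2\le\frac{153}{h^2\sqrt{N_0}}\Big(\frac{\sqrt{17}}h+\frac{6v}{h^2}\Big)v\le\Big(\frac{631}{20^3}+\frac{918}{20^4}\Big)v\le\frac v8.$$

Since $\mathbb Ey\le v$, we have $\|Y\|_F\le y\le2(y-\mathbb Ey)$ on the event $y>2v$. The Gaussian Poincaré inequality gives $\operatorname{Var}y\le1/N$. Hence

$$\|(1-\chi(y))Y\|_2\le2/\sqrt N\le v/4.$$

The lemma follows from $Y=(1-\chi(y))Y+(Y-X)Z+XZ$. □

*Proof of Theorem 1.* For unit vectors $x,y$, the function $x^{\mathsf T}Fy$ is $L/\sqrt N$-Lipschitz in $g$. Gaussian concentration and a union bound over two $1/4$-nets of the sphere give $\mathbb E\|F-\mathbb EF\|\le cL$. The matrix $\mathbb EF$ commutes with $\mathcal O$, so it is a combination of the $\Pi_i$, and $\|\mathbb EF\|\le\epsilon L$. This proves the theorem unless $\epsilon\le20^{-4}$ and $N_0\ge20^6$, which we now assume.

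By (3), $S=|F|/(\sqrt2L)$ is 1-Lipschitz, and $u(0)\le\epsilon\sqrt{N_0}$. Apply Lemma 3 successively with $v=2^{-i}\epsilon\sqrt{N_0}$, $i=0,1,\dots$, until $v<8/\sqrt N$. This takes at most $\log_2N$ steps. We arrive at a level $t$ with $u(t)\le8/\sqrt N$ and

$$t\le40\sum_{i\ge0}(2^{-i}\epsilon)^{1/4}+40N_0^{-1/6}\log_2N.$$

Since $\mathbb E\|S\|\le t+u(t)$, the proof is complete. □

Theorem 1 remains true if $G$ has density proportional to $\exp(-\frac N2\sum_j\|G_j\|_F^2-\Psi(G))$, where $\Psi$ is convex and invariant under $\mathcal O$. Indeed, the optimal transport map from the Gaussian law to this law is 1-Lipschitz [11], and it commutes with $\mathcal O$ by uniqueness. We may therefore compose $F$ with it.

### 3.3 Slowly varying parameters

A deterministic signal with distinct singular values breaks the symmetry. The next result handles this when the singular values vary slowly. Let $\mathcal D$ be the set of diagonal matrices whose entries on each block lie in a prescribed interval.

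**Proposition 2.** *Suppose $N_i\ge\gamma N$ for all $i$. Let $F(G,\Theta)$, $\Theta\in\mathcal D$, be $L$-Lipschitz in $(G,\Theta)$, and equivariant in $G$ under those $O\in\mathcal O$ that commute with $\Theta$. Fix $\Theta\in\mathcal D$ whose consecutive diagonal entries within each block differ by at most $\lambda/N$. If $\mathbb E\|F(G,\Theta)\|_F^2\le\epsilon^2L^2N$ with $0<\epsilon\le1$, then, for all large $N$,*

$$\|F(G,\Theta)\|\le cL\big(\epsilon^{1/8}+N^{-1/25}\big)$$

*with probability at least $1-e^{-\sqrt N/2}$. Here $c$ and the required size of $N$ depend only on $\gamma$ and $\lambda$.*

*Proof.* Let $J=\lceil\frac34\log_2N\rceil$. For $j\le J$, bisect every block $j$ times into runs of consecutive indices. For large $N$, every run has length at least $\gamma2^{-j-1}N$. Obtain $\Theta_j$ by replacing the entries of $\Theta$ in each run with the first of them. Then $\|\Theta_j-\Theta\|_F\le\lambda2^{-j}\sqrt N$. The map $F_j=F(\cdot,\Theta_j)$ is equivariant for the $j$th partition and all finer ones.

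Apply Theorem 1 to $F_{j+1}-F_j$, using the $(j+1)$st partition. Its squared Frobenius norm, divided by the smallest run length, is at most $cL^22^{-j}$. Hence

$$\mathbb E\|F_{j+1}-F_j\|\le cL\big(2^{-j/8}+N^{-1/24}\log N\big).$$

Let $j_0=\min\{J,\lceil\log_2(1/\epsilon)\rceil\}$. Since $\|F_{j_0}\|_2\le cL2^{-j_0}\sqrt N$, the same bound with $j=j_0$ holds for $\mathbb E\|F_{j_0}\|$. Also $\|F-F_J\|\le L\lambda N^{-1/4}$. Adding these bounds over $j_0\le j<J$ proves the estimate in expectation. By Gaussian concentration, $\|F\|$ exceeds its mean by $LN^{-1/4}$ with probability at most $e^{-\sqrt N/2}$. □

## 4 The limit problem

We now specify the random model. Fix $\mu>0$, $\sigma\ge0$ and a Lipschitz function $\theta:[0,1]\to[0,\infty)$. Let

$$(N_1,N_2,N_3,N_4)=(k,\,n-k,\,m-k,\,p),\qquad N=\sum_iN_i\to\infty,\qquad N_i/N\to\gamma_i>0.$$

The true matrix $\bar W\in\mathbb R^{n\times m}$ has singular values $\theta(i/k)$, $i=1,\dots,k$, and its remaining singular values are zero. The responses are

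$$B=A\bar W+\sigma\Xi, \tag{14}$$

where $A$ and $\Xi$ are independent and have independent $\mathcal N(0,1/N)$ entries. Using variance $1/p$ instead would only rescale $\mu$.

It is convenient to place all matrices in $\mathbb R^{N\times N}$. Use singular vectors of $\bar W$ as bases, which does not change the law of $A$ and $\Xi$. Index the features by $I_1\cup I_2$, the tasks by $I_1\cup I_3$ and the samples by $I_4$, and pad with zeros. Then $\bar W$ is diagonal and supported on $I_1$. We may take

$$A=\Pi_4H_1(\Pi_1+\Pi_2),\qquad B=A\bar W+\sigma\Pi_4H_2(\Pi_1+\Pi_3), \tag{15}$$

where $H_j=(G_j+G_j^{\mathsf T})/\sqrt2$. The solution of the padded problem is the padded solution. Almost surely $\|H_j\|\le3$ for large $N$, so Section 2 applies with $R=3(1+\sigma+\max\theta)$.

By asymptotic freeness [2, Theorem 5.4.5], normalized traces of polynomials in $H_1,H_2,\bar W,\Pi_i$ converge almost surely to traces of the same polynomials in elements $h_1,h_2,\bar w,\pi_i$ of a von Neumann algebra $\mathcal A$ with a faithful normal tracial state $\tau$. The $\pi_i$ are orthogonal projections with traces $\gamma_i$. The element $\bar w$ is supported on $\pi_1$, where it is distributed as $\theta$ of a uniform variable. The $h_j$ are standard semicircular elements, free from each other and from the rest. Define $a,b\in\mathcal A$ by the formulas (15), and consider

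$$\min_{w\in\mathcal A}\ \tfrac12\tau\big(|aw-b|^2\big)+\mu\,\tau(|w|). \tag{16}$$

**Theorem 2.** *In the model (14), problem (16) has a unique solution $w_\mu$, and the following hold almost surely.*

**(a)** *For every real polynomial $q$ in noncommuting variables and their transposes, let $Q=q(A,B,\bar W,W_\mu,\Pi_1,\dots,\Pi_4)$ and $q_\infty=q(a,b,\bar w,w_\mu,\pi_1,\dots,\pi_4)$. Then*

$$\frac1N\operatorname{tr}Q\to\tau(q_\infty),\qquad\|Q\|\to\|q_\infty\|.$$

**(b)** *For deterministic constants $c$ and $\varrho<1$ and all large $N$, the CPG iterates satisfy $\|W^{(j)}-W_\mu\|\le c\varrho^j$ for every $j\ge0$.*

*Proof.* Replace each $H_j$ by the matrix obtained by clipping its eigenvalues to $[-3,3]$. Almost surely this changes nothing for large $N$. Regard $\bar W$ as the parameter $\Theta$ of Proposition 2. By Proposition 1, the matrices $A$, $B$ and $W_\mu$ are now bounded in operator norm and Lipschitz in $(G,\Theta)$, uniformly in $N$. They have the required equivariance; for $W_\mu$ this follows from uniqueness.

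*Traces.* The operation on singular values in the CPG method has the form $X\mapsto X\varphi(X^{\mathsf T}X)$ with $\varphi$ continuous. The same recursion therefore defines $w^{(j)}\in\mathcal A$ with $\|w^{(j)}\|\le K$. Approximating $\varphi$ by polynomials proves the convergence of traces with $W^{(j)},w^{(j)}$ in place of $W_\mu,w_\mu$.

By (9), $N^{-1/2}\|W^{(j)}-W_\mu\|_F\le K\varrho_0^{\,j}$. Hence $(w^{(j)})$ is Cauchy in $L^2(\tau)$. Being bounded in norm, it has a limit $w_\mu\in\mathcal A$. On norm-bounded sets, normalized traces of polynomials are Lipschitz for the normalized Frobenius norm. Letting $N\to\infty$ and then $j\to\infty$ proves the first limit in (a).

*Optimality.* Let $u=a^*(b-aw_\mu)/\mu$. Passing to the limit in the properties of (6) gives $\|u\|\le1$ and $\tau(u^*w_\mu)=\tau(|w_\mu|)$. The computations (7) and (8) hold in $\mathcal A$, with inner product $\operatorname{Re}\tau(x^*y)$. They show that $w_\mu$ solves (16), and that every solution $w$ satisfies $a(w-w_\mu)=0$ and $w=u|w|$. The second relation gives $w-w_\mu=a^*x$ for some $x\in\mathcal A$. The first then forces $w=w_\mu$.

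*Norms.* The convergence of traces and the faithfulness of $\tau$ give $\liminf\|Q\|\ge\|q_\infty\|$. For the reverse inequality, let

$$F=\big(Q^{\mathsf T}Q-\|q_\infty\|^2I\big)_+.$$

This map is equivariant, and it is bounded and Lipschitz uniformly in $N$. The convergence of traces gives $\mathbb E\|F\|_F^2/N\to0$. By Proposition 2 and the Borel–Cantelli lemma, $\|F\|\to0$ almost surely. This proves (a).

*Iterates.* Apply Proposition 2 to $W^{(j)}-W_\mu$, with $L=c(j+1)$ and $\epsilon=\varrho_0^{\,j}$, for the $O(\log N)$ indices such that $\varrho_0^{\,j}\ge1/N$. Almost surely, for large $N$, all of them satisfy

$$\|W^{(j)}-W_\mu\|\le c(j+1)\varrho_0^{\,j/25}.$$

For the remaining indices, (9) gives the bound $K\sqrt N\varrho_0^{\,j}\le K\varrho_0^{\,j/2}$. This proves (b). □

What does this say about the estimator? Taking $Q=W_\mu-\bar W$ and $Q^{\mathsf T}Q$ gives

$$\frac1N\|W_\mu-\bar W\|_F^2\to\tau\big(|w_\mu-\bar w|^2\big),\qquad\|W_\mu-\bar W\|\to\|w_\mu-\bar w\|.$$

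The first limit measures the excess prediction error averaged over the tasks. The second measures it for the worst unit combination of tasks. More generally, applying (a) to polynomials in $Q^{\mathsf T}Q$ shows that the set of singular values of any $Q$ converges to the spectrum of $|q_\infty|$ in the Hausdorff metric.

## 5 The rank of the solution

Let $Y=W_\mu+U$, with $U$ given by (6). Since $U\in\partial\|W_\mu\|_*$, we have $W_\mu=\operatorname{soft}(Y)$, where $\operatorname{soft}$ replaces each singular value $s$ by $\max\{s-1,0\}$. Hence

$$\operatorname{rank}W_\mu=\#\{i:s_i(Y)>1\}.$$

By Theorem 2, the empirical distribution of the $N$ singular values of $Y$ has a deterministic limit $\nu$. Put $\rho:=\nu((1,\infty))$.

### 5.1 The limiting rank

To pass to the limit in the rank we must exclude an atom of $\nu$ at 1. We use a volume argument of the kind used for free entropy [28].

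**Proposition 3.** *In the model (14) with $\sigma>0$, we have $\operatorname{rank}(W_\mu)/N\to\rho$ almost surely.*

*Proof.* It suffices to show that $\nu(\{1\})=0$. Condition on $A$, and let $r=\min\{n,p\}$. Since $W_\mu=U|W_\mu|$, the columns of $Y$ lie in the range of $A^{\mathsf T}$. In an orthonormal basis of this range, $Y$ and $A^{\mathsf T}B$ are $r\times m$ matrices, and

$$A^{\mathsf T}B=\Phi(Y):=M\operatorname{soft}(Y)+\mu\,(Y-\operatorname{soft}(Y)).$$

The determinant of $NM$ is distributed as a product of $r$ independent chi-squared variables with distinct degrees of freedom. Thus $\log\det M$ has mean at least $-cN$ and variance at most $cN$. With probability tending to one, $\det M\ge e^{-cN}$ and $\|M\|\le9$. In that event $\Phi$ is $c$-Lipschitz, and the conditional density of $A^{\mathsf T}B$ is at most $N^{rm/2}e^{cN^2}$. Hence every compact $\mathcal S\subset\mathbb R^{r\times m}$ satisfies

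$$\mathbb P(Y\in\mathcal S\mid A)\le N^{rm/2}e^{cN^2}\operatorname{vol}(\mathcal S). \tag{17}$$

Fix $\eta,\delta\in(0,1)$ and let $l=\lceil\eta N\rceil$. Let $\mathcal B$ be the operator-norm ball of radius $K+1$. Let $\mathcal S\subset\mathcal B$ consist of the matrices with at least $l$ singular values in $[1-\delta,1+\delta]$. Comparison with a Frobenius ball gives $\operatorname{vol}(\mathcal B)\le N^{-rm/2}e^{cN^2}$.

Under Lebesgue measure on $\mathcal B$, the $d=\min\{r,m\}$ singular values have density proportional to

$$\prod_{i<j}|s_i^2-s_j^2|\prod_is_i^{|r-m|}.$$

On $\mathcal S$ this expression is at most $e^{cN^2}\delta^{l(l-1)/2}$. Its integral over $[0,K+1]^d$ is at least $e^{-cN^2}$, as one sees by keeping each $s_i$ within $1/(8d)$ of $\frac12+\frac{i-1}{2d}$. The right-hand side of (17) is therefore at most $e^{cN^2}\delta^{l(l-1)/2}$, with $c$ independent of $\delta$. For small $\delta$ this tends to zero. Since $Y\in\mathcal B$ with probability tending to one, $\nu(\{1\})\le\eta$. As $\eta$ is arbitrary, the result follows. □

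### 5.2 The exact rank in a spectral gap

Proposition 3 leaves an error of $o(N)$. The absence of outliers removes it when $1$ lies outside the support of $\nu$. The result is analogous to exact separation for sample covariance matrices [5] and to the integrality of spectral masses for polynomials [17].

**Theorem 3.** *In the model (14), suppose that $1\notin\operatorname{supp}\nu$. Then there are integers $z_1,\dots,z_4$ such that, almost surely for all large $N$,*

$$\operatorname{rank}W_\mu=z_1N_1+z_2N_2+z_3N_3+z_4N_4.$$

*If in addition $\gamma_1,\dots,\gamma_4$ are linearly independent over $\mathbb Q$, then $\operatorname{rank}W_\mu=k$ for all large $N$ if and only if $\rho=\gamma_1$.*

*Proof.* We use the clipped matrices $H_j$. For $\mathbf N=(N_1,\dots,N_4)$, let $\iota(\mathbf N)$ be the number of indices with $\mathbb Es_i(Y)>1$. Gaussian concentration gives $\max_i|s_i(Y)-\mathbb Es_i(Y)|\to0$ almost surely. By Theorem 2, the $s_i(Y)$ eventually avoid a fixed neighborhood of 1. Hence $\operatorname{rank}W_\mu=\iota(\mathbf N)$ for large $N$.

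We claim that

$$\iota(\mathbf N+\mathbf N')=\iota(\mathbf N)+\iota(\mathbf N') \tag{18}$$

whenever $N,N'$ are large enough, $1/3\le N/N'\le3$, and both $\mathbf N/N$ and $\mathbf N'/N'$ are close enough to $(\gamma_i)$. Otherwise there is a sequence of counterexamples whose sizes tend to infinity and whose proportions tend to $(\gamma_i)$.

Along this sequence, form the model (15) of size $N+N'$ from $\Pi_i\oplus\Pi_i'$, $\bar W\oplus\bar W'$ and

$$H_j(t)=\sqrt{1-t}\,(H_j\oplus H_j')+\sqrt t\,H_j'',\qquad0\le t\le1.$$

Here $H_j,H_j',H_j''$ are independent clipped matrices of sizes $N$, $N'$ and $N+N'$. Let $Y(t)$ be the resulting matrix $Y$. At $t=0$ it is the direct sum of the matrices for $\mathbf N$ and $\mathbf N'$. At $t=1$, after reordering coordinates, we have the model for $\mathbf N+\mathbf N'$ with each signal entry changed by $O(1/N)$. By (5), this changes $Y$ by $O(N^{-1/2})$ in Frobenius norm.

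By concentration, the number of indices with $\mathbb Es_i(Y(t))>1$ eventually equals the right-hand side of (18) at $t=0$ and the left-hand side at $t=1$. By continuity, $\mathbb Es_i(Y(t_N))=1$ for some $i$ and $t_N$. Pass to a subsequence along which $t_N$ converges.

A direct sum of two families with the same limit distribution has that limit distribution. The $H_j''$ are asymptotically free from the other matrices, and a combination of free standard semicircular elements with unit coefficient vector is standard semicircular. Thus the interpolated model has the same limit $h_j,\bar w,\pi_i$ as before. Its matrices are uniformly bounded and Lipschitz, and they are equivariant for the partition into eight blocks. These are the only properties used in the proof of Theorem 2(a). So the singular values of $Y(t_N)$ eventually avoid a neighborhood of 1. This contradicts concentration and proves (18).

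Apply (18) to the two ways of splitting $\mathbf N+\mathbf N'+e_i$. It follows that $\iota(\mathbf N+e_i)-\iota(\mathbf N)$ is the same for all large $\mathbf N$ with proportions near $(\gamma_i)$ and sizes within a factor of two. By chaining over sizes, it is a fixed integer $z_i$. Walking from $\mathbf N$ to $2\mathbf N$ by unit steps, within a bounded distance of the segment joining them, gives

$$\iota(\mathbf N)=\iota(2\mathbf N)-\iota(\mathbf N)=\sum_iz_iN_i.$$

Finally, $\rho=\sum_iz_i\gamma_i$. Under linear independence, $\rho=\gamma_1$ holds only if $z=(1,0,0,0)$. □

A gap with rank exactly $k$ does occur. Suppose $\min\theta>0$ and $\gamma_1<\gamma_4$, and first let $\sigma=0$. By uniqueness $W_\mu=W_\mu\Pi_1$, so $Y$ has rank at most $k$. For unit $x$ supported on $I_1$, the norm of $A^{\mathsf T}A\bar Wx=A^{\mathsf T}AW_\mu x+\mu Ux$ is eventually bounded below. So $s_k(W_\mu)$ is bounded below if $\mu$ is small. By (5) and Proposition 2, adding noise moves $Y$ by at most $c\sigma^{1/8}+o(1)$ in operator norm. The gap and the rank therefore persist for small $\sigma>0$.

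### 5.3 The threshold for the closed-form solution

We return to (2), for independent Gaussian $A$ and $B$. Thus $\theta=0$ and $\sigma=1$. Let $r=\min\{n,p\}$ and $r'=\max\{n,p\}$, and put

$$\alpha=\lim\frac r{r'+m},\qquad\beta=\lim\frac{r'}{r'+m},\qquad\omega=\lim\frac{r'+m}N.$$

Also let

$$y_\pm=\big(\sqrt{\beta(1-\alpha)}\pm\sqrt{\alpha(1-\beta)}\big)^2,\qquad t(y)=\sqrt{y(1-y)},\qquad t_0=\min\{t(y_-),t(y_+)\}.$$

**Proposition 4.** *Suppose $\theta=0$, $\sigma=1$, $\lim r/r'<1$ and $\lim r/m<1$. Define*

$$\mu_1:=\omega\max_{0<x<t_0}z(x),\qquad z(x):=x-\frac x{2\pi}\int_{y_-}^{y_+}\frac{\sqrt{(y_+-y)(y-y_-)}}{t(y)\,(t(y)-x)}\,dy.$$

*Then $\mu_1>0$. If $\mu<\mu_1$, then almost surely, for large $N$, (2) holds and $\operatorname{rank}W_\mu=r$. If $\mu>\mu_1$, then almost surely both fail for large $N$.*

*Proof.* Work with the reduced data, for which (6) reads $E=W_\mu+\mu M^{-1}U$. If $\operatorname{rank}W_\mu=r$, then $W_\mu=PU$ with $P\succ0$ and $UU^{\mathsf T}=I$. Hence $(EE^{\mathsf T})^{1/2}=P+\mu M^{-1}$, and (2) holds. Conversely, under (2) the same formulas define an optimal matrix of rank $r$; this is the solution in [24, Proposition 3].

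If $n<p$, let $M=A^{\mathsf T}A$ and $M'=M^{-1/2}A^{\mathsf T}BB^{\mathsf T}AM^{-1/2}$. If $p<n$, use the reduced design $(AA^{\mathsf T})^{1/2}$, so that $M=AA^{\mathsf T}$, and let $M'=BB^{\mathsf T}$. In both cases $NM$ and $NM'$ are independent $r\times r$ Wishart matrices with $r'$ and $m$ degrees of freedom, and $EE^{\mathsf T}=M^{-1/2}M'M^{-1/2}$. Thus (2) says that $\mu<\lambda_{\min}(M\#M')$, where

$$M\#M':=M^{1/2}\big(M^{-1/2}M'M^{-1/2}\big)^{1/2}M^{1/2}$$

is the geometric mean. The spectra of $M$ and $M'$ eventually lie in a compact subset of $(0,\infty)$. So $M\#M'$ can be approximated in operator norm by polynomials in the data. By Theorem 2(a), its least eigenvalue converges to the left endpoint of its limiting spectral law.

To find this law, let $S=M+M'$ and $J=S^{-1/2}MS^{-1/2}$. These matrices are independent [23]. The spectral law of $J$ converges to the law with density

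$$\frac{\sqrt{(y_+-y)(y-y_-)}}{2\pi\alpha\,y(1-y)}$$

on $[y_-,y_+]$ [29]. The geometric mean commutes with congruence [9, Chapter 4], so $M\#M'=S^{1/2}t(J)S^{1/2}$. Up to a factor tending to $\omega$, this has the eigenvalues of a sample covariance matrix with $r'+m$ observations and population covariance $t(J)$.

Let $\xi$ be the limiting spectral law of $t(J)$. By [26, 27], the sample covariance matrix has a limiting law. The positive points outside its support are the positive values of $x-\alpha x\int t/(t-x)\,d\xi(t)$ at points $x\notin\operatorname{supp}\xi$ where this function has positive derivative. This function is $z$.

On $(0,t_0)$ the function $z$ is concave, with $z(0)=0$ and $z'(0)=1-\alpha>0$. Moreover $z'(x)\to-\infty$ as $x\uparrow t_0$, because the density above vanishes only like a square root. So $z$ has a positive maximum at an interior point $x^*$, and $(0,z(x^*))$ lies outside the support. The point $z(x^*)$ lies in the support. Otherwise the Stieltjes transform would supply an analytic local inverse of $z$ there, contrary to $z'(x^*)=0$. □

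For entries of unit variance the threshold is $(1+o(1))N\mu_1$. In the Gaussian case, with $r/m$ and $r/r'$ tending to limits below one, this confirms the observation in [24] and shows that it remains valid until $\mu$ is of the order of the dimension.

## 6 Conclusions

For Gaussian data with proportional dimensions and a Lipschitz signal profile, we identified the limit of the trace norm regularized solution, including its extreme singular values. We obtained its limiting rank when noise is present, and its exact rank, as an integer combination of the dimensions, in a spectral gap. The passage from averages to individual singular values rests on Theorem 1, which applies equally to any other matrix problem with an equivariant Lipschitz solution map.

Several questions remain. We have no closed form for the risk or for $\rho$ in general, and we have not determined which integer vectors occur in Theorem 3. The proof relies on orthogonal symmetry, so it does not cover uniformly distributed entries or a bounded number of isolated signal singular values. The exponents in Theorem 1 have not been optimized.
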